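# Exponential Oracle Lower Bounds for the Generalized Complementarity Problem over a Polyhedral Cone under P-Matrix Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for the generalized nonlinear complementarity problem (GNCP) are usually analyzed under a positive definiteness condition or a $P$-matrix condition. We show that the two conditions are exponentially far apart in oracle complexity. Over the orthant of $R^n$, every randomized algorithm needs $2^{\Omega(n)}$ function and derivative evaluations on smooth uniform $P$-functions whose constants lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. Over polyhedral cones with exponentially many facets, $2^{\Omega(n)}$ separation or projection calls are needed even when the mapping is affine and known, all coefficients have polynomially many bits, and the problem is uniquely solvable for every constant term. For a positive definite matrix, polynomially many calls suffice. When the cone is given by a polynomial-time separation program, the affine problem is complete for the promise version of the class UniqueEOPL.

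**Key Words.** GNCP, $P$-function, Coherent orientation, Oracle complexity.

**AMS Classification.** 90C33, 90C60, 68Q17.

## 1. Introduction

Let $F,G:R^n\to R^n$, and let $\mathcal K=\{v\in R^n\mid Av\ge0\}$ be a polyhedral cone with dual cone $\mathcal K^*$. The problem GNCP$(F,G,\mathcal K)$ asks for a point $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^*,\qquad F(x)^\top G(x)=0. \tag{1}$$

Our lower bounds already hold for $F(x)=x$. In that case we write NCP$(G)$ if $\mathcal K=R^n_+$, and LCP$(M,q,\mathcal K)$ if $G(x)=Mx+q$.

Wang, Ma, and Zhang [19] solve (1) by a nonsmooth Levenberg–Marquardt (L-M) method. Their analysis offers two alternative hypotheses: that $G'(F')^{-1}$ is positive definite, or that $AF'(G')^{-1}A^\top$ is a $P$-matrix. The same alternative runs through the literature on Newton-type methods, where strongly monotone mappings and uniform $P$-functions enjoy essentially the same global and superlinear convergence theorems [4].

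These theorems do not say how long it takes to approach the solution. For strongly monotone problems, the ellipsoid method needs a number of steps polynomial in the dimension and in the logarithms of the conditioning and the accuracy [11]. We ask whether any method has such a guarantee under the $P$-matrix condition.

The question has a second form. The $P$-matrix hypothesis of [19] forces the rows of $A$ to be independent, whereas the experiments there include cones with more facets than dimensions. The appropriate notion for such cones is Robinson's coherent orientation [16]. For a subspace $V$ with orthogonal projector $P_V$, let

$$D(M,V)=\det(MP_V+I-P_V).$$

We call $M$ a *$P$-matrix on* $\mathcal K$ if $D(M,V)>0$ whenever $V$ is the span of a face of $\mathcal K$. On $R^n_+$ these numbers are the principal minors. On any pointed polyhedral cone, the condition holds exactly when LCP$(M,q,\mathcal K)$ has a unique solution for every $q$. Does this condition make the affine problem tractable?

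We answer both questions negatively in the oracle model, where queries may be real and computation between queries is free.

**Theorem 1.1.** *There is a polynomial $p$ such that, for every even $n\ge8$, there is a finite family of $C^2$ mappings $G:R^n\to R^n$ with the following properties.*

(a) *Every $G'(x)$ is a $P$-matrix, and $G$ is a uniform $P$-function with modulus $2^{-p(n)}$. Moreover, $\|G(0)\|$ and the Lipschitz constants of $G$ and $G'$ are at most $2^{p(n)}$.*

(b) *Suppose a randomized algorithm evaluates $G$ and its derivatives at no more than $2^{n/2}/(3n)$ points. Then, for some $G$ in the family, its output is within distance $1$ of the solution of* NCP$(G)$ *with probability at most $2^{1-n/2}$.*

Here $A=F'=I$, so the $P$-matrix hypothesis of [19, Corollary 4.2] holds at every point.

A *separation oracle* for $\mathcal K$ takes $v$ and either confirms that $v\in\mathcal K$ or returns a row $a^\top$ of $A$ with $a^\top v<0$.

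**Theorem 1.2.** *There is a polynomial $p$ such that the following holds for every $n\ge16$ divisible by $4$. There are an upper triangular matrix $M$, a vector $q$, and a finite family of pointed solid polyhedral cones in $R^n$, each with a separation oracle, such that:*

(a) *All entries of $M$, $q$, and the matrices $A$ are integers of absolute value at most $2^{p(n)}$, and $M$ is a $P$-matrix on every cone of the family.*

(b) *Suppose a randomized algorithm knows $M$ and $q$ and makes at most $2^{n/4}/n^2$ separation calls. Then, for some $\mathcal K$ in the family, its output is within distance $1$ of the solution of* LCP$(M,q,\mathcal K)$ *with probability at most $2^{1-n/4}$.*

(c) *The same is true of algorithms that request at most $2^{n/4}/p(n)$ exact projections onto $\mathcal K$.*

For positive definite $M$, polynomially many separation calls give the exact solution (Lemma 6.1). Our reductions are also efficient, which yields a classification without oracles.

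**Theorem 1.3.** *Consider* LCP$(M,q,\mathcal K)$ *with integer data, where $\mathcal K$ is a pointed solid polyhedral cone given by a polynomial-time separation program and a unary bound on the bit length of its rows. Under the promise that $M$ is a $P$-matrix on $\mathcal K$, this problem is polynomial-time equivalent to Sink-of-Verifiable-Line, and hence complete for* PromiseUEOPL.

Exponential examples for particular pivoting methods on $P$-matrix problems are classical [14]. Exponential bounds against all oracle algorithms are known for Brouwer fixed points [9] and continuous local search [10], but those results impose no $P$-property. For unique sink orientations, a combinatorial abstraction of the $P$-matrix problem, Schurr and Szabó proved an almost quadratic bound [17]. On the other hand, fixed points of $\ell_\infty$-contractions, which give a special class of $P$-functions, can be found with polynomially many queries [3].

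The closest work is that of Fearnley, Gordon, Mehta, and Savani [5]. They introduced UniqueEOPL and its promise version PromiseUEOPL, placed the $P$-matrix problem over the orthant in this class, and raised the question of its completeness. They proved completeness for a discrete problem in which uniqueness is required only along one fixed ordering of the coordinates. Section 3 is a smooth counterpart of that idea, and its recursion comes from Bennett's pebbling strategy [1], as used in [2] and [10]. We then pass from one ordering to all principal minors, and from a nonlinear mapping to the faces of a convex cone.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $P_k$ is the projector onto the first $k$ coordinates.

## 2. Preliminaries

**Definition 2.1.** A mapping $G$ is a *$P$-function* if
$$\max_i\,(x_i-x_i')(G_i(x)-G_i(x'))>0\qquad\text{for all }x\ne x'.$$
It is a *uniform $P$-function with modulus* $\mu>0$ if this maximum is at least $\mu\|x-x'\|^2$.

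We use two known results. Part (a) is from [6] and [13], and part (b) is from [16].

**Lemma 2.1.**

(a) *A differentiable mapping on $R^n$ whose Jacobian is everywhere a $P$-matrix is a $P$-function.*

(b) *Let $\Pi$ be the projection onto a polyhedral cone $\mathcal K$. If $M$ is a $P$-matrix on $\mathcal K$, then $\Phi(y)=M\Pi(y)+y-\Pi(y)$ is a piecewise linear homeomorphism of $R^n$. The unique solution of* LCP$(M,q,\mathcal K)$ *is $\Pi(\Phi^{-1}(-q))$.*

If the columns of $Z$ form a basis of $V$, then

$$\det(Z^\top MZ)=\det(Z^\top Z)\,D(M,V). \tag{2}$$

**Definition 2.2.** An instance of LINE consists of an integer $N\ge1$, a power of two $R$, and labels $\sigma_0,\dots,\sigma_{2^N-1}\in\{1,\dots,R\}$. We are given $\sigma_0$ and a procedure

$$\mathcal O(i,\sigma)=\begin{cases}\sigma_{i+1}&\text{if }\sigma=\sigma_i,\\0&\text{otherwise,}\end{cases}$$

where $\sigma_{2^N}=1$. The task is to find the last label $\sigma_{2^N-1}$.

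When $\mathcal O$ is a circuit, this is Sink-of-Verifiable-Line [2], up to padding the line and including the index in the label.

The defining problem of PromiseUEOPL is to find the end of a single path, described by circuits, along which an integer potential increases from $0$. It reduces to LINE by letting $\sigma_i$ be the last vertex of potential at most $i$. The converse reduction is the pebbling argument of [2] and [10]; see also [5]. Thus LINE is complete for PromiseUEOPL.

The following bound is standard.

**Lemma 2.2.** *Let $R=4^N$, and let the labels be independent and uniform. An algorithm making at most $2^N-2$ calls to $\mathcal O$ finds the last label with probability at most $2^{-N}$.*

*Proof.* Run the algorithm against a modified procedure with a counter $j$, initially $0$. Calls with $i\le j$ are answered correctly, and the call $(j,\sigma_j)$ increases $j$ by one. Calls with $i>j$ are answered by $0$.

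At every moment, the labels with index above $j$ are independent of everything seen. Hence each answer is wrong with probability at most $1/R$. At the end $j\le2^N-2$, so the output is correct with probability at most $1/R$. The true and modified runs agree until the first wrong answer. The true success probability is therefore at most $(2^N-1)/R$. $\square$

The next lemma gives a change of variables that moves a whole family of subspaces close to a single flag.

**Lemma 2.3.** *For $d\ge2$ and $0<\delta\le1$, let*
$$\tau=d^{2d}+1,\qquad X=(\tau^{ij})_{i,j=1}^d,\qquad T_d(\delta)=\operatorname{diag}(1,\delta,\dots,\delta^{d-1})X.$$
*Then $T_d(\delta)$ is nonsingular. For every $k$-dimensional subspace $U$ spanned by $0$–$1$ vectors,*
$$\|P_{T_d(\delta)U}-P_k\|\le 2^{\mathrm{poly}(d)}\,\delta .$$

*Proof.* Assume $k\ge1$, and let $Z$ be a $0$–$1$ basis matrix of $U$. Regard the determinant of the first $k$ rows of $XZ$ as a polynomial $\pi(\tau)$.

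Column operations bring $Z$ to a form in which the last nonzero entries of its columns lie in rows $s_1<\dots<s_k$. Entry $(i,l)$ of $XZ$ then has degree $is_l$. By the rearrangement inequality, the diagonal term of the determinant has strictly higher degree than every other term. Hence $\pi\not\equiv0$. The coefficients of $\pi$ are integers of absolute value at most $k!\,d^k\le d^{2d}$, so the integer $d^{2d}+1$ is not a root. The case $k=d$ shows that $X$ is nonsingular.

It follows that $XU$ is the graph, over the first $k$ coordinates, of a matrix $(S_{ij})_{i>k\ge j}$. Its entries are at most $2^{\mathrm{poly}(d)}$ in absolute value by Cramer's rule. The subspace $T_d(\delta)U$ is the graph of $(\delta^{i-j}S_{ij})$, and the norm of this matrix bounds the distance between the two projectors. $\square$

From now on a positive number is called *moderate* if it depends only on $N$ and $R$, and the absolute value of its logarithm is bounded by a polynomial in $N+\log R$. Moderate parameters that we are free to choose are taken to be powers of two, with exponents computable in polynomial time.

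## 3. A Mapping with Positive Leading Minors

Fix an instance of LINE. Put $m=2N$ and $\beta=128R$. In $R^2$, let $b_j=e_2$ for odd $j$ and $b_j=e_1$ for even $j$.

**Lemma 3.1.** *There are $C^2$ diffeomorphisms $H_0=\mathrm{id},H_1,\dots,H_m$ of $R^2$, a point $x^*$, and a moderate $\Lambda\ge1$ such that:*

(a) *$H_j=H_{j-1}+b_jf_j$ for scalar functions $f_j$, and $\det H_j'\ge2^{-j}$ everywhere.*

(b) *$H_m(x^*+e)=e$ whenever $\|e\|_\infty\le\beta^{-N}$.*

(c) *$x_2^*/8$ is an integer congruent to $\sigma_{2^N-1}$ modulo $\beta$.*

(d) *The norms of $x^*$, of $f=(f_1,\dots,f_m)$, and of the first two derivatives of $f$ are at most $\Lambda$.*

*Proof.* Let $\chi$ be the even $C^2$ function that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and satisfies $\chi(2-t)=10t^3-15t^4+6t^5$ for $0\le t\le1$. Then $0\le\chi\le1$ and $|\chi'|\le2$. Let $Q_k=[-\beta^k,\beta^k]^2$.

For $0\le k\le N$ and every multiple $a$ of $2^k$ in $[0,2^N)$, we construct a chain $H^{k,a}_0,\dots,H^{k,a}_{2k}$ and a point $x^{k,a}$. The chain will satisfy (a), its members will equal the identity outside $Q_k$, and

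$$H^{k,a}_{2k}(x^{k,a}+e)=e\qquad\text{for }\|e\|_\infty\le\beta^{-k}. \tag{3}$$

For $k=0$, take the identity and $x^{0,a}=0$. For $k\ge1$, put
$$\mu=a+2^{k-1},\qquad \xi=(\xi_1,\xi_2)=8\sigma_\mu\,(\beta^{-k},\beta^{k-1}),\qquad x^{k,a}=\xi+x^{k-1,\mu}.$$
The squares $Q_{k-1}$ and $\xi+Q_{k-1}$ are disjoint subsets of $Q_k$. For $j\le2k-2$, define

$$H^{k,a}_j(x)=\begin{cases}H^{k-1,a}_j(x)&\text{if }x\in Q_{k-1},\\ \xi+H^{k-1,\mu}_j(x-\xi)&\text{if }x\in\xi+Q_{k-1},\\ x&\text{otherwise.}\end{cases}$$

These are $C^2$ diffeomorphisms that preserve both squares and satisfy (a). Next define two *pushes*,

$$\begin{aligned}U_2(x)&=x-\xi_2\,\chi\big(\beta^k(x_1-\xi_1)\big)\,\chi\big(4\beta^{-k}x_2\big)\,e_2,\\ U_1(x)&=x-\xi_1\,\chi\big(4\beta^{k-1}x_1\big)\,\chi\big(4\beta^{k-1}x_2\big)\,e_1,\end{aligned}$$

and set $H^{k,a}_{2k-1}=U_2\circ H^{k,a}_{2k-2}$ and $H^{k,a}_{2k}=U_1\circ H^{k,a}_{2k-1}$.

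Each push changes one coordinate and is the identity outside $Q_k$. The derivative of the changed coordinate with respect to itself is at least $1-64R/\beta=1/2$. So each push is a diffeomorphism with determinant at least $1/2$, and (a) persists.

Let $\|e\|_\infty\le\beta^{-k}$. By induction, $H^{k,a}_{2k-2}$ sends $x^{k,a}+e$ to $\xi+e$. Both cutoffs in $U_2$ equal $1$ there, so $U_2$ sends this point to $(\xi_1,0)+e$. Both cutoffs in $U_1$ equal $1$ at the new point, so $U_1$ sends it to $e$. This proves (3).

Take $H_j=H_j^{N,0}$ and $x^*=x^{N,0}$. The base-$\beta$ digits of $x^{k,a}_2/8$ are labels, and for $k\ge1$ the last digit is $\sigma_{a+2^k-1}$. This gives (c).

Every $H_j$ preserves $Q_N$, which bounds $f$ and $x^*$. Near any point, $H_j$ is a composition of at most $m$ translated pushes, each with first and second derivatives bounded by $\beta^{O(N)}$. The chain rule gives (d) with $\Lambda=\beta^{O(N^2)}$. $\square$

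The chain depends on exponentially many labels. However, the few labels needed near a given point can be recovered from that point.

**Lemma 3.2.** *Given $x\in R^2$, at most $3N$ calls to $\mathcal O$ determine $f$ in a neighborhood of $x$. For rational $x$, the same number of calls and polynomial time suffice to approximate $f(x)$ to any given number of digits.*

*Proof.* We show that, given $\sigma_a$, at most $3k$ calls express the chain $H^{k,a}$ near $x$ through explicit translated pushes. This is trivial for $k=0$. For $k\ge1$, make the following three attempts to learn $\sigma_\mu$.

1. Round $x_2/(8\beta^{k-1})$ to a nearest integer and test whether it is $\sigma_\mu$. If it is, then $x\notin Q_{k-1}$, and we recursively evaluate $H^{k-1,\mu}$ at $x-\xi$. If it is not, then $x\notin\xi+Q_{k-1}$, and we recursively evaluate $H^{k-1,a}$ at $x$. In both cases we obtain the first $2k-2$ maps near $x$. Let $y=H^{k,a}_{2k-2}(x)$.

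2. Compute $y_1$ to accuracy $\beta^{-k}$, round $\beta^ky_1/8$, and test whether the result is $\sigma_\mu$. If it is not, then $|y_1-\xi_1|\ge3\beta^{-k}$, so $U_2$ is the identity near $y$.

3. Call $\mathcal O(\mu-1,\sigma)$, where $\sigma=\sigma_a$ if $k=1$, and otherwise $\sigma$ is the rounded value of $x_2/8$ modulo $\beta$. If $\|y\|_\infty\le\beta^{1-k}$, then (3) and injectivity give $x=x^{k-1,a}+y$. In that case $\sigma=\sigma_{\mu-1}$, and the call returns $\sigma_\mu$. Hence, if the call fails, $U_1$ is the identity near $y$.

If any attempt succeeds, both pushes are known. If all fail, both are the identity near $y$. We have used one recursion and three further calls.

The pushes are piecewise polynomial with moderate Lipschitz constants. Evaluating their compositions with polynomially many guard digits proves the second statement. $\square$

Now put $d=m+2$ and $B=(b_1,\dots,b_m)$. For $y=(x,z)\in R^2\times R^m$, define

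$$g(y)=\begin{pmatrix}x+Bz\\ m\,(z-f(x))\end{pmatrix}. \tag{4}$$

Since $H_m(x)=x+Bf(x)$, the only zero of $g$ is $y^*=(x^*,f(x^*))$. For $0\le k\le m$, let $J_k(y)$ be the Jacobian of (4) after $f_{k+1},\dots,f_m$ are replaced by zero. In particular, $J_m=g'$.

**Lemma 3.3.** *There are a moderate $\varepsilon$ and a nonsingular rational matrix $T$ with $\|T\|\le1$, computable in polynomial time from $N$ and $R$, with the following property. If $\|J-J_k(y)\|\le\varepsilon$ for some $k$ and $y$, and $U\subseteq R^d$ is spanned by $0$–$1$ vectors, then $D(J,TU)\ge1/2$.*

*Proof.* The first two leading principal minors of $J_k(y)$ equal $1$. By a Schur complement, the one of order $2+j$ equals
$$m^j\det\Big(I+\sum_{i\le\min(j,k)}b_if_i'(x)\Big)=m^j\det H'_{\min(j,k)}(x)\ge(m/2)^j\ge1.$$
Thus $\det(J_k(y)P_l+I-P_l)\ge1$ for all $l$.

The matrices $J_k(y)$ have a moderate common bound. Hence there is a moderate $\varepsilon$ such that changing $J_k(y)$ and $P_l$ by at most $\varepsilon$ changes this determinant by at most $1/2$. Apply Lemma 2.3 with a moderate $\delta$ that makes its bound at most $\varepsilon$. Then scale $T_d(\delta)$ by a power of two so that its norm is at most $1$. $\square$

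## 4. Nonlinear Problems over the Orthant

A congruence transfers a complementarity problem from one simplicial cone to another; see, for example, [15]. By Lemma 3.3, a single congruence turns all the Jacobians of $g$ into $P$-matrices.

*Proof of Theorem 1.1.* Let $n=d=2N+2$ and $R=4^N$. Choose a vector $w^0$ whose entries are moderate and at least $2\Lambda\|T^{-1}\|$, and define
$$G(w)=T^\top g\big(T(w-w^0)\big).$$
The family consists of these mappings for all choices of labels. The upper bounds in (a) follow from Lemma 3.1(d).

Let $T_I$ consist of the columns of $T$ indexed by $I$. By (2) and Lemma 3.3, the corresponding principal minor of $G'(w)$ is at least
$$\tfrac12\det(T_I^\top T_I)\ge\tfrac12\|T^{-1}\|^{-2n}.$$
So there is a moderate $\kappa\le1$ such that $G'(w)-E$ is a $P$-matrix whenever $\|E\|\le\kappa$. By Lemma 2.1(a), $w\mapsto G(w)-Ew$ is a $P$-function for every such $E$.

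To obtain the modulus, let $\ell\ge1$ be a moderate Lipschitz constant of $G$, and put $\theta=\kappa/(4n\ell)$. Take $w\ne w'$ and write $\rho=\|w-w'\|$. Form $w''$ from $w'$ by replacing $w'_i$ with $w_i$ whenever $|w_i-w'_i|<\theta\rho$. Then
$$\|w''-w'\|\le\theta\sqrt n\,\rho,\qquad \|w-w''\|\ge\rho/2.$$
There is therefore a rank-one matrix $E$ with $\|E\|\le\kappa$ and
$$E(w-w'')=\frac{\kappa\rho}{2\sqrt n}\operatorname{sgn}(w-w'').$$
The $P$-function property gives an index $i$ with $w_i\ne w_i''$ and
$$\operatorname{sgn}(w_i-w_i'')\,\big(G_i(w)-G_i(w'')\big)>\frac{\kappa\rho}{2\sqrt n}.$$
For this index, $w_i''=w_i'$ and $|w_i-w_i'|\ge\theta\rho$. Also $\|G(w'')-G(w')\|\le\kappa\rho/(4\sqrt n)$. Hence
$$(w_i-w_i')\big(G_i(w)-G_i(w')\big)\ge\frac{\theta\kappa}{4\sqrt n}\,\rho^2,$$
which completes (a).

The point $w^*=w^0+T^{-1}y^*$ is a nonnegative zero of $G$. It is therefore the solution of NCP$(G)$, which is unique for a $P$-function. If $\|w-w^*\|\le1$, then $T(w-w^0)$ is within distance $1$ of $y^*$, and Lemma 3.1(c) yields the last label.

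By Lemma 3.2, the evaluations allowed in (b) can be simulated with at most
$$3N\cdot\frac{2^{n/2}}{3n}=\frac{N}{N+1}\,2^N\le2^N-2$$
calls to $\mathcal O$, since $N\ge3$. Lemma 2.2 bounds the average success probability by $2^{-N}$, and (b) follows. $\square$

## 5. Affine Problems over a Polyhedral Cone

We now move the nonlinearity of $g$ into the constraints. Write points of $R^{m+1}$ as $r=(r_0,\dots,r_m)$, and put
$$M_0=\begin{pmatrix}I&B\\0&mI\end{pmatrix},\qquad Cr=(0,0,mr_1,\dots,mr_m)^\top,\qquad Q(w)=\sum_iw_i^2+\sum_{i<j}(w_i-w_j)^2.$$
With $c(y)=(Q(T^{-1}y),f(x))$, we have $g(y)=M_0y-Cc(y)$. The component $c_0$ does not enter $g$; it will make the constraints convex. Since $\|B\|^2=m/2$,

$$y^\top M_0y\ge\tfrac12\|y\|^2. \tag{5}$$

Choose a moderate integer $\Omega$ such that $Y=T[-\Omega,\Omega]^d$ contains the ball of radius $2m\Lambda+2$ about the origin. For a power of two $h\le1$, take the Freudenthal–Kuhn triangulation of the cube with mesh $h$ [18], and map it onto $Y$ by $T$. We use two properties of the triangulation of the cube.

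- The vertices of a simplex are visited by a closed walk that uses each of the steps $he_1,\dots,he_d,-h(1,\dots,1)$ once. In particular, the direction space of each face is spanned by $0$–$1$ vectors.
- Two simplices with a common facet differ by an exchange of two consecutive steps $v,v'$. They share vertices $w$ and $w+v+v'$, and their unshared vertices are $w+v$ and $w+v'$.

Let $c^h$ be continuous on $Y$ and affine on each simplex. At each vertex, let $c_0^h=c_0$. For $j\ge1$, let $c_j^h$ at a vertex be a multiple of $h^2$ within $h^2$ of $c_j$, computed by Lemma 3.2. On a simplex $\Delta$, write $c^h(y)=S_\Delta y+s_\Delta$.

In the coordinates $w=T^{-1}y$, the partial derivatives of $c^h$ are difference quotients along edges. Taylor's formula therefore gives a moderate $L\ge1$, independent of $h$, such that for $y\in\Delta$,

$$\|c^h(y)\|\le L,\quad\|S_\Delta\|\le L,\quad\|c^h(y)-c(y)\|\le Lh,\quad\|S_\Delta-c'(y)\|\le Lh. \tag{6}$$

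Let $a_0,\dots,a_m$ be the columns of $T'=T_{m+1}(\delta)$, and let $\bar a$ be their sum. For $I\subseteq\{0,\dots,m\}$, let $\Pi_I$ be the orthogonal projector onto the span of $\{a_i\mid i\in I\}$. Put $\zeta=\beta^{-N}/4$. We choose moderate numbers $\delta,h,\lambda,\omega$, in this order, with $\omega\le1$, so that for all $I$ and $i$,

$$mL\,\|\Pi_I-P_{|I|}\|\le\varepsilon/3,\qquad(\Lambda\sqrt d+4)\sum_{j\ge1}|(a_i)_j|\le2, \tag{7}$$

$$mLh\le\min\{\varepsilon/3,\zeta\},\qquad\lambda\ge2L\|(T')^{-1}\|, \tag{8}$$

$$\omega L^2\le\varepsilon/3,\qquad\omega L\,(L+2\lambda\|\bar a\|)\le\zeta. \tag{9}$$

Condition (7) can be met by Lemma 2.3 and the form of $T'$. Define
$$\mathcal W=\{r\mid a_i^\top r\ge0\text{ for all }i\},\qquad \mathcal P=\{(y,r)\mid y\in Y,\ r\in c^h(y)+\mathcal W\}.$$
Let $\mathcal K$ be the cone of all $(\alpha,y,r)$ satisfying

$$\|T^{-1}y\|_\infty\le\Omega\alpha,\qquad a_i^\top(r-S_\Delta y-\alpha s_\Delta)\ge0\quad\text{for all }i,\Delta. \tag{10}$$

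It is pointed and solid, and its dimension is $n=4N+4$. Finally, put
$$M_1=\begin{pmatrix}M_0&-C\\0&\omega I\end{pmatrix},\quad q_1=\begin{pmatrix}0\\\omega\lambda\bar a\end{pmatrix},\quad M=\begin{pmatrix}\Theta&0\\0&M_1\end{pmatrix},\quad q=\begin{pmatrix}-\Theta\\q_1\end{pmatrix},$$
where the moderate number $\Theta$ is chosen last.

**Lemma 5.1.** *The section of $\mathcal K$ at $\alpha=1$ is $\mathcal P$.*

*Proof.* It suffices to show that each $\varphi=a_i^\top c^h$ is convex on $Y$, since it is then the maximum of its affine pieces. In the coordinates $w$, convexity across a common facet of two simplices means that
$$\varphi(w+v)+\varphi(w+v')-\varphi(w)-\varphi(w+v+v')\ge0.$$
For $Q$, this second difference equals $2h^2$ for any two distinct steps. For $c_j^h$ with $j\ge1$, its absolute value is at most $(\Lambda\sqrt d+4)h^2$. Since $(a_i)_0\ge1$, the inequality follows from (7).

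Thus $\varphi$ is convex on every segment that avoids the faces of codimension two. By continuity it is convex on $Y$. $\square$

**Lemma 5.2.** *If $\Theta$ exceeds a moderate bound, then $M$ is a $P$-matrix on $\mathcal K$.*

*Proof.* The polyhedron $\mathcal P$ is covered by the finitely many sets
$$\{(y,c^h(y)+v)\mid y\in\Delta,\ v\in\mathcal W\},$$
each affinely isomorphic to $\Delta\times\mathcal W$. A face of $\mathcal P$ meets each of these sets in a possibly empty face of that set, and one such intersection has the same affine hull as the given face. Hence the face contains a point $u=(y,c^h(y))$ with $y\in\Delta$, and its direction space is
$$V=\{(\eta,S_\Delta\eta+v)\mid\eta\in TU,\ v\in\ker\Pi_I\}$$
for some $I$ and some $U$ spanned by $0$–$1$ vectors.

Form a basis matrix $Z$ of $V$ from the vectors $(\eta,\Pi_IS_\Delta\eta)$ and $(0,v)$, where $\eta$ and $v$ run through orthonormal bases of $TU$ and $\ker\Pi_I$. Since
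$$(0,v)^\top M_1(\eta,\Pi_IS_\Delta\eta)=\omega\, v^\top\Pi_IS_\Delta\eta=0,$$
the matrix $Z^\top M_1Z$ is block triangular. Therefore
$$\det(Z^\top M_1Z)=\omega^{m+1-|I|}D(J,TU),\qquad J=M_0-C\Pi_IS_\Delta+\omega S_\Delta^\top\Pi_IS_\Delta.$$
By (6)–(9), $J$ is within $\varepsilon$ of
$$M_0-CP_{|I|}c'(y)=J_k(y),\qquad k=\max\{|I|-1,0\}.$$
Lemma 3.3 now gives $\det(Z^\top M_1Z)\ge\omega^{m+1}/2$.

Consider a face of $\mathcal K$. If it lies in $\{\alpha=0\}$, then $y=0$ on it, and its determinant is a power of $\omega$. Otherwise its section at $\alpha=1$ is a face of $\mathcal P$, and its span has a basis consisting of $(1,u)$ and the columns of $(0,Z)$. In this basis, the left side of (2) equals
$$\Theta\det(Z^\top M_1Z)+\det\big([u\ Z]^\top M_1[u\ Z]\big).$$
The second term has a moderate bound that is independent of $\Theta$ and of the face. So the sum is positive once $\Theta$ exceeds a moderate bound. $\square$

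**Lemma 5.3.** *If $\Theta$ exceeds a moderate bound, then the $x$-part of the solution of* LCP$(M,q,\mathcal K)$ *satisfies $\|x-x^*\|_\infty\le2$.**Proof.* Let $(\alpha,u)$ be the solution, with $u=(y,r)$. Varying only $r$ shows that $r$ is the projection of $-\lambda\bar a$ onto $\alpha c^h(y/\alpha)+\mathcal W$, or onto $\mathcal W$ if $\alpha=0$. Together with $y\in\alpha Y$, this gives $\|u\|\le L_1(1+\alpha)$ for a moderate $L_1$ independent of $\Theta$.

Put $u^0=(0,c^h(0))\in\mathcal P$. Dual feasibility and complementarity give
$$\Theta(\alpha-1)+(u^0)^\top(M_1u+q_1)\ge0,\qquad\Theta\alpha(\alpha-1)+u^\top(M_1u+q_1)=0.$$
Hence there is a moderate $L_2$, independent of $\Theta$, such that $\Theta(1-\alpha)\le L_2$ if $\alpha\le1$, and $\Theta(1-1/\alpha)\le L_2$ if $\alpha\ge1$. We take $\Theta$ so large that $|\alpha-1|\le1/(2m\Lambda+1)$. In particular, $1/2\le\alpha\le2$.

The point $\bar u=(\bar y,\bar r)=u/\alpha$ belongs to $\mathcal P$ and satisfies

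$$(M_1\bar u+q_1/\alpha)^\top(u'-\bar u)\ge0\qquad\text{for all }u'\in\mathcal P. \tag{11}$$

Thus $\bar r$ is the projection of $-(\lambda/\alpha)\bar a$ onto $c^h(\bar y)+\mathcal W$. By (6) and (8), the vector $c^h(\bar y)+(\lambda/\alpha)\bar a$ is a nonnegative combination of the $a_i$. It therefore lies in $\mathcal W^*$, and so $\bar r=c^h(\bar y)$.

Substitute $u'=(y',c^h(y'))$ in (11). By (6), (8), and (9),
$$g(\bar y)^\top(y'-\bar y)\ge-2\zeta\|y'-\bar y\|\qquad\text{for all }y'\in Y.$$
Taking $y'=0$ and using (5) gives $\|\bar y\|\le2m\Lambda+1$. Hence $\bar y$ is interior to $Y$, and the same inequality yields $\|g(\bar y)\|\le2\zeta$.

Write $\bar y=(\bar x,\bar z)$. From (4),
$$\|H_m(\bar x)\|=\|(\bar x+B\bar z)-B(\bar z-f(\bar x))\|\le4\zeta=\beta^{-N}.$$
Lemma 3.1(b) and the injectivity of $H_m$ imply $\|\bar x-x^*\|_\infty\le\beta^{-N}$. Finally, $\|x-\bar x\|=|\alpha-1|\,\|\bar x\|\le1$. $\square$

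*Proof of Theorem 1.2(a) and (b).* Take $R=4^N$ and let the labels vary. The matrix $M$ is upper triangular, and $M$ and $q$ do not depend on the labels. All coefficients are rationals of polynomial bit length. Multiplying $(M,q)$ and each row of (10) by positive integers makes them integral without changing the problem. Lemma 5.2 completes (a).

The separation oracle first tests the inequalities $\|T^{-1}y\|_\infty\le\Omega\alpha$. If they hold and $\alpha>0$, it finds a simplex $\Delta$ containing $y/\alpha$ and tests the $m+1$ rows belonging to $\Delta$. This suffices by Lemma 5.1. If they hold and $\alpha=0$, then $y=0$, and any fixed simplex will do.

One separation call needs $c^h$ at $d+1$ vertices. It therefore costs at most $3N(2N+3)\le6(N+1)^2$ calls to $\mathcal O$. Consequently, $2^{n/4}/n^2$ separation calls cost at most $\frac34 2^N\le2^N-2$ calls.

By Lemma 5.3, a point within distance $1$ of the solution determines $x_2^*$ with error at most $3$. By Lemma 3.1(c), it determines the last label. Lemma 2.2 proves (b). $\square$

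## 6. Algorithms and Completeness

We first record what positive definiteness gives in the same oracle model. The proof is the usual cutting-plane argument with centerpoints.

**Lemma 6.1.** *Let $A$ be an integer matrix with entries of absolute value at most $2^b$, where $b\ge1$ is known. If $M$ is positive definite, not necessarily symmetric, then $O(n^3b)$ separation calls determine the exact solution of* LCP$(M,q,\mathcal K)$ *for any real $q$.*

*Proof.* Consider all subspaces $V$ cut out by at most $n$ integer rows of the stated size. For each, list the unique $v\in V$ with $Mv+q\perp V$. The list has $2^{O(n^2b)}$ members. It contains the solution $v^*$, which lies in the relative interior of some face.

By the centerpoint theorem [12, Section 1.4], there is a point $v$ such that every closed half-space containing $v$ contains at least a fraction $1/(n+1)$ of the current list. Query $v$.

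- If a violated row $a^\top$ is returned, delete all $v'$ with $a^\top v'\le a^\top v$.
- Otherwise record $v$, and delete all $v'$ with $(Mv+q)^\top(v'-v)\ge0$.

For feasible $v\ne v^*$, positive definiteness gives $(Mv+q)^\top(v^*-v)<0$. So $v^*$ can be deleted only when it is recorded. After $O(n^3b)$ queries the list is empty. The solution is then the only recorded $v$ that satisfies $(Mv+q)^\top(v'-v)\ge0$ for every recorded $v'$. $\square$

*Proof of Theorem 1.2(c).* The projection of $y$ solves LCP$(I,-y,\mathcal K)$. By Lemma 6.1, it can be simulated with polynomially many separation calls. Enlarge $p$ and apply (b). $\square$

Jacobians of the projection do not help either. Since the family of cones is finite, every point lies in a solid cone on which all the projections are linear. Thus $n$ further projections give an element of the B-subdifferential. The exponential bound therefore covers semismooth Newton and L-M methods that access the cone in this way.

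*Proof of Theorem 1.3.* The construction of Section 5 works for every $N$ and $R$. If $\mathcal O$ is a circuit, Lemma 3.2 makes the separation oracle a polynomial-time program. Lemmas 5.2 and 5.3 then reduce LINE to the complementarity problem.

For the converse, assume $n\ge2$, the case $n=1$ being trivial. The map $\Phi$ of Lemma 2.1(b) can be evaluated exactly at rational points in polynomial time. Indeed, the projection is rational of polynomial size, so it can be approximated by the ellipsoid method and recovered by continued fractions [7].

The matrices of the pieces of $\Phi$, their inverses, and the normals of the walls between pieces all have polynomial size. Hence there is a polynomially bounded $b$ with the following properties. The map $\Phi^{-1}$ is $2^b$-Lipschitz. Also, $\Phi$ is linear on each closed chamber of the arrangement $\mathcal H$ of all hyperplanes through the origin with integer normals of norm at most $2^b$.

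Take $y^0=(1,t,\dots,t^{n-1})$, where $t$ is an integer of sufficiently large polynomial bit length. Then $y^0$ is orthogonal to no nonzero rational vector of the sizes used below. Consider the path
$$y(\theta)=\Phi^{-1}\big((1-\theta)\Phi(y^0)-\theta q\big),\qquad0\le\theta\le1.$$

Let $E$ and $E_0$ be matrices of $\Phi$ at $y(\theta)$ and $y^0$, and let $U$ be the intersection of two distinct members of $\mathcal H$. Choose a nonzero integer vector $\nu$ of polynomial size orthogonal to $U$ and to $E^{-1}q$. Then
$$\nu^\top y(\theta)=(1-\theta)\,\nu^\top E^{-1}E_0\,y^0.$$
The factor multiplying $1-\theta$ is a nonzero rational of polynomial size. Thus $\operatorname{dist}(y(\theta),U)\ge(1-\theta)2^{-\mathrm{poly}}$.

Choose $\vartheta=2^{-\mathrm{poly}}$ so small that $y(1)$ can be recovered from $y(1-\vartheta)$ by continued fractions. Distinct members of $\mathcal H$ meet at angles of at least $2^{-2b}$. Hence there is $\rho=2^{-\mathrm{poly}}$ such that, for $\theta\le1-\vartheta$, the ball of radius $\rho(\|y^0\|+1)$ about $y(\theta)$ meets at most one member of $\mathcal H$.

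Take as labels canonical encodings of the rational points
$$y^i=y\Big(\frac{(1-\vartheta)\,i}{2^N-1}\Big),$$
where the polynomially bounded $N$ ensures $\|y^{i+1}-y^i\|\le\rho2^{-b-1}$. A proposed label is verified by evaluating $\Phi$.

To compute $y^{i+1}$ from $y^i$, form the two matrices of coordinate difference quotients of $\Phi$ at $y^i\pm\rho y^0$, with increment $\rho2^{-b-1}$. We claim that one of them is a matrix of $\Phi$ at $y^{i+1}$. This is clear if the ball about $y^i$ meets no hyperplane of $\mathcal H$. Otherwise, let $\nu$ be the integer normal of the hyperplane that it meets, signed so that $\nu^\top y^{i+1}\ge0$. Since $|\nu^\top y^0|\ge1$, one of the two base points has inner product at least $\rho/2$ with $\nu$. All evaluation points for that matrix then lie in the same closed half-ball as $y^{i+1}$, which proves the claim.

Solving two linear systems and verifying the results gives $y^{i+1}$. We have constructed an instance of LINE whose last label determines $y(1)$, and hence the solution $\Pi(y(1))$. $\square$

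## 7. Discussion

Positive definiteness and the $P$-matrix condition lead to similar convergence theorems for the GNCP, but only the first gives a polynomial bound on oracle calls. The obstruction affects every algorithm in the models above. It persists for a known triangular matrix on a polyhedral cone, where the solution is unique for every constant term.

Theorem 1.3 also has a cryptographic consequence. Under the assumptions of [2], namely subexponentially secure indistinguishability obfuscation and one-way functions, Sink-of-Verifiable-Line has no polynomial-time algorithm. The same then holds for the affine problem with a separation program.

The results have two limits. First, the instances are exponentially ill conditioned, so they are consistent with bounds that depend polynomially on a condition number. Second, the cones of Section 5 have exponentially many facets. Our proofs do not settle the case in which $A$ is listed explicitly, and in particular they do not settle the linear $P$-matrix problem over the orthant. For cones with polynomially many facets, polynomially many separation calls always suffice by constraint generation, so that case requires a computational argument. Whether the reduction of Section 5 can be carried out with polynomially many rows is a natural next question.
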